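# The limits of dualization for the Euler and Hamiltonian inclusions in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lagrangian; Hamiltonian; Dualization; Local epi-continuity; Prescribed subdifferentials; Sobolev exponent

## 1. Introduction

For a smooth, regular Lagrangian, the Euler equation and Hamilton's equations are two ways of writing one condition. For the nonsmooth Lagrangians of optimal control they become inclusions, and their equivalence is a theorem with hypotheses. This article determines, in dimension three and higher, what remains of that theorem when its Lipschitz hypothesis is withdrawn.

Let $L(x,v)$ be convex in $v\in\mathbb R^n$, and let
$$H(x,p):=\sup_v\{\langle p,v\rangle-L(x,v)\}.$$
With a point $(\bar x,\bar v,\bar p)$ we associate the *Euler set* and the *Hamiltonian set*
$$E:=\{q:(q,\bar p)\in\partial_LL(\bar x,\bar v)\},\qquad M:=\{q:(-q,\bar v)\in\partial_LH(\bar x,\bar p)\}.\tag{1}$$
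The partially convexified Euler and Hamiltonian inclusions are $\dot p(t)\in\operatorname{co}E$ and $\dot p(t)\in\operatorname{co}M$, the sets being evaluated at $(x(t),\dot x(t),p(t))$.

Rockafellar [10] proved that $\operatorname{co}E=\operatorname{co}M$ when $L$ is epi-continuous and locally epi-Lipschitz. Ioffe [8] obtained
$$\operatorname{co}E\subseteq\operatorname{co}M\tag{2}$$
without epi-continuity. Bessis, Ledyaev and Vinter [1] relaxed the hypotheses of both results. In particular, they proved (2) for a locally epi-continuous $L$ whose localized Hamiltonian
$$H_\varepsilon(x,p):=\sup\{\langle p,v\rangle-L(x,v):|v-\bar v|\le\varepsilon\}$$
is Lipschitz in $x$, uniformly for $p$ near $\bar p$. They also drew attention to the value of such relations under unrestrictive hypotheses.

Some restriction is needed. If
$$L(x,v)=\tfrac12|v|^2+V(x)\tag{3}$$
with $V$ continuous, and $\bar p=\bar v$, then $E$ and $M$ are the limiting subdifferential and superdifferential of $V$ at $\bar x$. For $V(x)=|x|^{1/2}$ and $\bar x=0$ they are $\mathbb R^n$ and $\emptyset$. Much more strikingly, Tran and Yu [11] have recently constructed a continuous function of two variables whose subdifferential and superdifferential have closed, disjoint graphs. At each point of their example, one of the two sets is empty and the other is empty or a line. These examples do not tell us whether some weaker relation between $E$ and $M$ always holds.

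We prove the following for locally epi-continuous Lagrangians, convex in $v$, at points where the supremum defining $H(\bar x,\bar p)$ is attained at $\bar v$.

(i) If $n\ge3$, *any two closed sets without bounded components* are the Euler and Hamiltonian sets of a Lagrangian (3), with $V$ continuous and in $W^{1,n-1}_{\rm loc}$ (Theorem 3.1). They may be, for instance, two disjoint half-lines, or any two unbounded closed connected sets.

(ii) In every dimension, if one of the sets $E$, $M$ is bounded, it lies in the convex hull of the other. No Lipschitz hypothesis is needed (Theorem 3.2).

(iii) If $n\ge3$, the implications in (ii) are the *only* relations between $\overline{\operatorname{co}}\,E$ and $\overline{\operatorname{co}}\,M$: every pair of closed convex sets that respects them occurs (Theorem 3.3).

(iv) The exponent $n-1$ in (i) cannot be increased (Theorem 3.5).

There are earlier constructions of functions with a prescribed subdifferential, such as [2,4]. These are locally Lipschitz, so that the two convex hulls necessarily agree. Our task is to prescribe subgradients and supergradients independently. We remove all small supergradients by erecting a dense system of thin, rising ridges, and we prevent these from creating unwanted subgradients by first steering the gradient, along a prescribed path, to a large value. The steering uses corrugations of the kind familiar in convex integration [6], in the spirit of Whitney's example [13]. The Sobolev bound rests on the classical fact that a segment has zero $(n-1)$-capacity when $n\ge3$.

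We write $|\cdot|$ for the Euclidean norm, $B_n$ for the open unit ball and $e_1,\dots,e_n$ for the standard basis. A vector $\xi$ belongs to the proximal subdifferential $\partial_Pf(x)$ if $f(x)$ is finite and, for some $\sigma>0$ and all $y$ near $x$,
$$f(y)\ge f(x)+\langle\xi,y-x\rangle-\sigma|y-x|^2.$$
We put $\partial^Pf:=-\partial_P(-f)$. Unless qualified, *subgradient* and *supergradient* refer to these two sets. The limiting subdifferential $\partial_Lf(x)$ consists of the limits of $\xi_i\in\partial_Pf(x_i)$ with $(x_i,f(x_i))\to(x,f(x))$. It is closed, and hence so are $E$ and $M$.

The following facts are standard (see [3]).

- A continuous function has subgradients on a dense set.
- If continuous functions $f_j$ converge uniformly to $f$, each subgradient of $f$ is a limit of subgradients of the $f_j$.
- For Lipschitz $f$, the set $\partial_Lf(x)$ contains $\nabla f(x)$ when this exists. The generalized gradient $\partial_Cf:=\operatorname{co}\partial_Lf$ equals $-\operatorname{co}\partial_L(-f)$, and is the convex hull of the limits of gradients taken outside any given null set.

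In Section 2 we reduce the study of $E$ and $M$ to that of continuous functions of $x$ alone. Section 3 contains the statements of the theorems, and Section 4 their proofs.

## 2. Local epi-continuity and regularization

Let $U\subseteq\mathbb R^n$ be open, and let $L:U\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be finite at $(\bar x,\bar v)$. The following notion comes from [1].

**Definition 2.1.** $L$ is *locally epi-continuous around* $(\bar x,\bar v)$ if there are open neighborhoods $O$ of $\bar x$ and $\mathcal N$ of $(\bar v,L(\bar x,\bar v))$ such that

(a) $L$ is lower semi-continuous on $O\times\mathbb R^n$;

(b) whenever $x\in O$, $(v,L(x,v))\in\mathcal N$ and $y_k\to x$, there are $w_k\to v$ with $\limsup_kL(y_k,w_k)\le L(x,v)$.

Our basic hypotheses are:

(H1) $L(x,\cdot)$ is convex for each $x\in U$;

(H2) $L$ is locally epi-continuous around $(\bar x,\bar v)$;

(H3) $H(\bar x,\bar p)=\langle\bar p,\bar v\rangle-L(\bar x,\bar v)$.

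They hold for (3) when $V$ is continuous and $\bar p=\bar v$. The next proposition uses the quadratic regularization that underlies the proofs in [1].

**Proposition 2.1.** *Assume (H1)–(H3), and let $\bar q\in E$. There exist open balls $U_i$ with centers $x_i\to\bar x$ and radii tending to $0$, continuous functions $f_i:U_i\to\mathbb R$, and vectors $q_i\in\partial_Pf_i(x_i)$ converging to $\bar q$, with the following properties.*

*(a) If, along a subsequence, $\xi_i\in\partial_Pf_i(y_i)$, $y_i\in U_i$ and $\xi_i\to\xi$, then $\xi\in E$.*

*(b) If, along a subsequence, $\xi_i\in\partial^Pf_i(y_i)$, $y_i\in U_i$ and $\xi_i\to\xi$, then $\xi\in M$.*

*(c) Given $\varepsilon>0$ and a neighborhood $P$ of $\bar p$, we have, for large $i$ and all $x,x'\in U_i$,*
$$|f_i(x)-f_i(x')|\le\sup_{p\in P}|H_\varepsilon(x,p)-H_\varepsilon(x',p)|.$$

*If instead $\bar q\in M$, the same assertions hold with $q_i\in\partial^Pf_i(x_i)$.*

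**Proof.** If $\bar q\in E$, take $(q_i,p_i)\in\partial_PL(x_i,v_i)$ as in the definition of $\partial_LL$, with proximal constant $\sigma_i$. If $\bar q\in M$, take $(-q_i,v_i)\in\partial_PH(x_i,p_i)$ as in the definition of $\partial_LH$, and write its proximal constant as $1/(4\sigma_i)$. In both cases convexity and lower semi-continuity give
$$L(x_i,v_i)+H(x_i,p_i)=\langle p_i,v_i\rangle$$
for large $i$. By (H3), therefore, both $L(x_i,v_i)\to L(\bar x,\bar v)$ and $H(x_i,p_i)\to H(\bar x,\bar p)$.

Fix a large $i$ and define
$$\Phi(x,v):=L(x,v)-\langle p_i,v\rangle+\sigma_i|v-v_i|^2,\qquad f_i(x):=\inf_v\Phi(x,v).$$
If $x\in O$ and $L(x,\cdot)\not\equiv+\infty$, the infimum is attained at a unique point $v(x)$. We have $v(x_i)=v_i$.

Suppose that $x\in O$ and $(v(x),L(x,v(x)))\in\mathcal N$. Let $y_k\to x$, and let $w_k\to v(x)$ be given by Definition 2.1(b). Then $v(y_k)$ exists for large $k$.

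If $|v(y_k)-v(x)|\ge\eta>0$ along a subsequence, choose $z_k\in[w_k,v(y_k)]$ at distance $\eta$ from $v(x)$. Convexity gives $\Phi(y_k,z_k)\le\Phi(y_k,w_k)$. A cluster point of $\{z_k\}$ is then a second minimizer of $\Phi(x,\cdot)$, which is impossible. Thus $v(y_k)\to v(x)$. Lower semi-continuity and the inequality $\Phi(y_k,v(y_k))\le\Phi(y_k,w_k)$ also give $L(y_k,v(y_k))\to L(x,v(x))$.

Apply this first at $x_i$, and then at nearby points. We find that $v(\cdot)$, $L(\cdot,v(\cdot))$ and $f_i$ are continuous near $x_i$. The vector
$$p(x):=p_i-2\sigma_i(v(x)-v_i)$$
is a subgradient of $L(x,\cdot)$ at $v(x)$, so $p(\cdot)$ and $H(\cdot,p(\cdot))$ are continuous as well. Choose $U_i$ of radius less than $1/i$, so small that each of these functions varies by less than $1/i$ on it.

For $x\in U_i$ and all $v,p$, we have
$$L(x,v)\ge f_i(x)+\langle p_i,v\rangle-\sigma_i|v-v_i|^2,\tag{4}$$
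$$H(x,p)\ge-f_i(x)+\langle p-p_i,v_i\rangle-\frac{|p-p_i|^2}{4\sigma_i},\tag{5}$$
with equality at $v=v(x)$ and at $p=p(x)$, respectively. To obtain (5), start from $H(x,p)\ge\langle p,v(x)\rangle-L(x,v(x))$ and complete the square. Consequently
$$\xi\in\partial_Pf_i(x)\ \Longrightarrow\ (\xi,p(x))\in\partial_PL(x,v(x)),$$
$$\xi\in\partial^Pf_i(x)\ \Longrightarrow\ (-\xi,v(x))\in\partial_PH(x,p(x)).$$
This proves (a) and (b).

For large $i$ we have $|v(x)-\bar v|\le\varepsilon$ and $p(x)\in P$ on $U_i$. Then (5) and its equality case hold with $H_\varepsilon$ in place of $H$, which gives (c).

Finally, evaluate the original proximal inequality at $(x,v(x))$ in the first case, and at $(x,p(x))$ in the second. The equality cases of (4) and (5) give $q_i\in\partial_Pf_i(x_i)$ and $q_i\in\partial^Pf_i(x_i)$, respectively. □

**Remark 2.1.** Replacing a function $f$ by $x\mapsto-f(-x)$ interchanges its subgradients and its supergradients. Hence an argument based on Proposition 2.1 remains valid when $E$ and $M$ are interchanged.

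We also need a version of the Pasch–Hausdorff envelope.

**Lemma 2.2.** *Let $f$ be continuous near $0$, with $f(0)=0$ and $0\in\partial_Pf(0)$. Let $K$ be a compact convex set with $0$ in its interior. On some ball about $0$ there is a Lipschitz function $u\le f$ such that*

*(a) $u(0)=0$, $0\in\partial_Pu(0)$, and $\nabla u\in K$ wherever $\nabla u$ exists;*

*(b) if $u(y)<f(y)$, every $\xi\in\partial_Pu(y)$ lies on the boundary of $K$ and is a subgradient of $f$ at some point.*

**Proof.** The support function $h_K$ of $K$ satisfies $c_1|x|\le h_K(x)\le c_2|x|$ with $c_1>0$. Choose $r>0$ such that $f(x)\ge-\sigma|x|^2\ge-c_1|x|/2$ for $|x|\le r$, and put
$$u(y):=\min_{|x|\le r}\{f(x)+h_K(y-x)\}.$$
Comparison with $x=0$ shows that any minimizer satisfies $|x|\le4(c_2/c_1)|y|$. It is therefore an interior point for small $y$, and $u(y)\ge-16\sigma(c_2/c_1)^2|y|^2$. Since $u\le f$ and $u(y')-u(y)\le h_K(y'-y)$, we obtain (a).

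Let $x$ be a minimizer for $y$, and let $\xi\in\partial_Pu(y)$. For small $z$,
$$u(y+z)\le f(x+z)+h_K(y-x),\qquad u(y+z)\le f(x)+h_K(y-x+z),$$
with equality at $z=0$. Thus $\xi\in\partial_Pf(x)\cap\partial_Ph_K(y-x)$. If $u(y)<f(y)$, then $y\ne x$, and $\xi$ is a boundary point of $K$. □

## 3. Main theorems

The first theorem shows that the two sets in (1) can be prescribed independently, even before convexification.

**Theorem 3.1.** *Let $n\ge3$. Let $S$ and $T$ be closed, possibly empty, subsets of $\mathbb R^n$, neither of which has a bounded connected component. Then there exist a continuous function $V\in W^{1,n-1}_{\rm loc}(\mathbb R^n)$ and a hyperplane $\Pi$ through $0$ such that the Lagrangian (3) satisfies*
$$E=S,\qquad M=T$$
*at every point $(\bar x,\bar v,\bar p)$ with $\bar x\in\Pi$ and $\bar p=\bar v$.*

Along arcs in $\Pi$, the Euler inclusion for this Lagrangian reads $\ddot x\in\operatorname{co}S$, whereas the Hamiltonian inclusion reads $\ddot x\in\operatorname{co}T$.

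Bounded pieces of $E$ and $M$ behave differently.

**Theorem 3.2.** *Let $n\ge1$ and assume (H1)–(H3). If $C$ is a bounded open convex set whose boundary does not meet $E$, then*
$$E\cap C\subseteq\operatorname{co}(M\cap\overline C).$$
*In particular, (2) holds whenever $E$ is bounded. The same assertions hold with $E$ and $M$ interchanged.*

**Remark 3.1.** If $H_\varepsilon(\cdot,p)$ is Lipschitz uniformly for $p$ near $\bar p$, as in [1, Theorem 3.2], then $E$ is bounded by Proposition 2.1(c). Boundedness of $E$ is a strictly weaker requirement. For (3) with $V(x)=-\max\{x_1,0\}^{1/2}$, we have $E=\{0\}$ and $M=-\mathbb R_+e_1$ at the origin.

Theorem 3.2 is the strongest possible statement about the closed convex hulls.

**Theorem 3.3.** *Let $n\ge3$, and let $S,T\subseteq\mathbb R^n$ be closed convex sets, possibly empty. The following are equivalent.*

*(a) There are a Lagrangian and a point satisfying (H1)–(H3) for which $\overline{\operatorname{co}}\,E=S$ and $\overline{\operatorname{co}}\,M=T$.*

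*(b) There is a continuous $V\in W^{1,n-1}_{\rm loc}(\mathbb R^n)$ such that, for (3), $E=S$ and $M=T$ at $(0,0,0)$.*

*(c) If $S$ is bounded then $S\subseteq T$, and if $T$ is bounded then $T\subseteq S$.*

**Corollary 3.4.** *Let $n\ge3$. Two disjoint, nonempty, closed, connected sets occur as $E$ and $M$ under (H1)–(H3) if and only if both are unbounded.*

Sufficiency follows from Theorem 3.1. Conversely, suppose that $E$ is bounded and nonempty, and let $C$ shrink to $\operatorname{co}E$ in Theorem 3.2. Carathéodory's theorem gives $E\subseteq\operatorname{co}(M\cap\operatorname{co}E)$, so the extreme points of $\operatorname{co}E$ belong to $E\cap M$. The case of bounded $M$ is symmetric.

Our last theorem replaces the Lipschitz hypothesis of [1] by its Sobolev counterpart.

**Theorem 3.5.** *Let $n\ge2$. Assume (H1)–(H3) and*

(H4) *there exist $\varepsilon>0$, an exponent $s>n-1$, a function $k\in L^s(U)$ and a neighborhood $P$ of $\bar p$ such that $H_\varepsilon$ is finite on $U\times P$ and*
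$$|H_\varepsilon(x,p)-H_\varepsilon(x',p)|\le(k(x)+k(x'))|x-x'|$$
*for all $p\in P$ and all $x,x'$ outside a fixed null set.*

*Then every extreme point of $\overline{\operatorname{co}}\,E$ belongs to $M$, and every extreme point of $\overline{\operatorname{co}}\,M$ belongs to $E$.*

**Remark 3.2.** By Hajłasz's theorem [7], a function $f\in L^s$ on a ball, $s>1$, belongs to $W^{1,s}$ if and only if $|f(x)-f(x')|\le(k(x)+k(x'))|x-x'|$ outside a null set, for some $k\in L^s$. Thus (3) satisfies (H4) locally when $V$ is continuous and in $W^{1,s}_{\rm loc}$ with $s>n-1$. Two disjoint half-lines cannot then occur as $E$ and $M$. The exponent in Theorems 3.1 and 3.3 is therefore optimal.

**Remark 3.3.** We do not classify the pairs that occur for $n\le2$, nor the nonconvex pairs in which a bounded component is present.

## 4. Proofs of the main results

We begin with the two positive results.

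**Proof of Theorem 3.2.** Let $\bar q\in E\cap C$, and apply Proposition 2.1. For large $i$ we have $q_i\in C$ and, by part (a) and compactness, no subgradient of $f_i$ lies on the boundary of $C$. Apply Lemma 2.2 to
$$f(y):=f_i(x_i+y)-f_i(x_i)-\langle q_i,y\rangle,\tag{6}$$
with $K=\overline C-q_i$. The function $u$ has no subgradient on the open set $\{u<f\}$, so this set is empty. Hence $f_i$ is Lipschitz near $x_i$, and
$$q_i\in\partial_Cf_i(x_i)=-\operatorname{co}\partial_L(-f_i)(x_i)\subseteq\overline C.$$
Thus $q_i$ is a convex combination of $n+1$ points of $\overline C$, each within $1/i$ of a supergradient of $f_i$. Pass to a subsequence and use Proposition 2.1(b). This gives $\bar q\in\operatorname{co}(M\cap\overline C)$.

If $E$ is bounded, take $C$ to be a large ball. Remark 2.1 gives the remaining assertions. □

**Proof of Theorem 3.5.** We first record a consequence of a classical argument on spheres, used by Väisälä [12] to prove differentiability almost everywhere. *If $f$ is continuous and in $W^{1,s}$ with $s>n-1$, then for almost every $y$ the weak gradient $\nabla f(y)$ is a limit of supergradients of $f$.*

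We may take $s<\infty$. For almost every $y$, the functions
$$w_t(z):=t^{-1}(f(y+tz)-f(y))-\langle\nabla f(y),z\rangle$$
tend to $0$ in $W^{1,s}(B_n)$ as $t\downarrow0$, by Lebesgue's theorem and $L^s$-differentiability [5, Chapter 6]. By Fubini's theorem, a subsequence tends to $0$ in $W^{1,s}$ of some sphere about $0$. Since $s>n-1$, the convergence on that sphere is uniform. As $w_t(0)=0$, for each $\eta>0$ the function $w_t-\eta|\cdot|^2$ eventually has a local maximum inside the sphere. This yields a supergradient of $f$ within $2\eta$ of $\nabla f(y)$.

Now put $A:=\overline{\operatorname{co}}\,E$. The exposed points of $A$ are dense among its extreme points [9, Theorem 18.6], and $M$ is closed. It therefore suffices to treat an exposed point $\bar q$. Choose a unit vector $e$ with $\langle e,q-\bar q\rangle>0$ on $A\setminus\{\bar q\}$. For every $\kappa>0$, compactness and convexity provide $c>0$ such that
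$$\langle e,q-\bar q\rangle\ge2c\quad\text{whenever }q\in A,\ |q-\bar q|\ge\kappa.\tag{7}$$
The infimum of $\langle e,\cdot-\bar q\rangle$ over $E$ is $0$, so (7) shows that $\bar q\in E$.

Fix $\kappa$, apply Proposition 2.1, and consider the function (6) for large $i$. It belongs to $W^{1,s}$ near $0$, by part (c), (H4) and Hajłasz's theorem. By part (a) and (7), each of its subgradients $\xi$ with $|\xi|=\kappa$ satisfies $\langle e,\xi\rangle\ge c$.

Let $u$ be given by Lemma 2.2 with $K=\kappa\overline B_n$. Then $\langle e,\nabla u\rangle\ge c$ almost everywhere on the open set $\{u<f\}$. If $\{u=f\}$ were null, we would have $u(-te)\le-ct$ for small $t>0$, contrary to Lemma 2.2(a). Hence $\{u=f\}$ has positive measure. Almost everywhere on it, $|\nabla f|=|\nabla u|\le\kappa$.

It follows that $f_i$ has a supergradient within $2\kappa$ of $q_i$. Proposition 2.1(b) gives $\operatorname{dist}(\bar q,M)\le2\kappa$. Since $\kappa$ is arbitrary, $\bar q\in M$. The other assertion follows from Remark 2.1. □

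We turn to the constructions. From now on $n\ge3$, $\mathbf 1:=(1,\dots,1)$ and $\ell(x):=4\langle\mathbf 1,x\rangle$. A *polygon* is a continuous map $\alpha:[0,m]\to\mathbb R^n$ that is affine and nonconstant on each interval $[k-1,k]$, $k=1,\dots,m$. The examples are assembled from the following functions.

**Proposition 4.1.** *Let $\alpha$ be a polygon with $\alpha(m)=4\cdot\mathbf 1$, and let $0<\varepsilon\le1$. There is a continuous $f\in W^{1,n-1}_{\rm loc}(\mathbb R^n)$, equal to $\ell$ outside a compact set, such that*

*(a) every subgradient of $f$ either lies within $\varepsilon$ of $\alpha([0,m])$ or has norm at least $1$;*

*(b) some subgradient of $f$ lies within $\varepsilon$ of $\alpha(0)$;*

*(c) every supergradient of $f$ has norm at least $1$.*

We need two lemmas and some terminology. Until the end of the proof of Proposition 4.1, distances between points $x$, lengths of paths and Lipschitz constants refer to the norm $\|x\|:=\sum_i|x_i|$. Gradients are still measured by $|\cdot|$. A *staircase* is a path made of finitely many nondegenerate segments parallel to the coordinate axes. It is allowed to cross itself.

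The first lemma steers a gradient to the end of a polygon, along a system of short paths. It is essential that the constant $\Lambda$ does not depend on $\tau$, $X$ or $\eta$.

**Lemma 4.2.** *For every polygon $\alpha$ and $\varepsilon>0$ there is $\Lambda\ge2$ with the following property. Let $\tau:\mathbb R^n\to[0,m]$ be Lipschitz, let $X\subset\mathbb R^n$ be finite, and let $\eta>0$. Then there are Lipschitz functions $u$ and $\tilde\tau$, with $\tau\le\tilde\tau\le m$, such that*

*(a) $u$ and $\tilde\tau-\tau$ have compact support in $\mathbb R^n\setminus\{0\}$ and vanish on $\{\tau=m\}$, and $|u(x)|\le\eta\min\{1,|x|^2\}$;*

*(b) $|\nabla u-\alpha(\tilde\tau)+\alpha(\tau)|\le\varepsilon$ almost everywhere;*

*(c) to each $z\in X$ corresponds a point $\tilde z$ of $\tilde Z:=\operatorname{int}\{\tilde\tau=m\}$ with $\|\tilde z-z\|\le\eta$, and for $y,z\in X$ the points $\tilde y,\tilde z$ are joined in $\tilde Z$ by a staircase of length at most $\Lambda\|y-z\|$.*

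**Proof.** The *grid* of a basis $b_1,\dots,b_n$ is the union of the lines in the directions $b_i$ through the points of the lattice $\sum_i\mathbb Zb_i$. We claim that, for any $\xi\ne0$ and $\varepsilon'>0$, there are a grid $\Gamma$ and smooth lattice-periodic functions $\phi,\chi$ such that
$$0\le\chi\le1,\qquad\chi=1\text{ near }\Gamma,\qquad|\nabla\phi-\chi\xi|\le\varepsilon'.\tag{8}$$

By rotation and scaling we may take $\xi=e_n$. Write $x=(x',x_n)$. The grid of $e_1,\dots,e_{n-1},e_1+e_n$ lies in $\{x_n\in\mathbb Z\}\cup\{x_n-x_1\in\mathbb Z\}$. Hence there is a smooth $\mathbb Z^n$-periodic function $\chi_0$, with values in $[0,1]$ and equal to $1$ near this grid, for which
$$\bar\chi(x'):=\int_0^1\chi_0(x',t)\,dt\le\varepsilon'/2.$$
The function $\phi_0(x):=\int_0^{x_n}(\chi_0(x',t)-\bar\chi(x'))\,dt$ is smooth and periodic. For small $\kappa>0$, the functions
$$\phi(x):=\kappa\phi_0(x',x_n/\kappa),\qquad\chi(x):=\chi_0(x',x_n/\kappa)$$
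satisfy (8) for the correspondingly compressed grid. This proves the claim.

Fix $\Gamma_k,\phi_k,\chi_k$ satisfying (8) for $\xi_k:=\alpha(k)-\alpha(k-1)$ and $\varepsilon'=\varepsilon/(2m)$. There is a constant $c_k\ge1$, depending only on $\Gamma_k$, with the following property. Given a segment of length $d$, lattice points of $r\Gamma_k$ nearest to its ends can be joined by a path in $r\Gamma_k$ that has length at most $c_k(d+r)$ and stays within $c_kr$ of the segment.

Join every two points of $X$ by a segment. After an arbitrarily small translation, this system of points and paths avoids $0$. Put $\tau_0:=\tau$. We modify the system in $m$ steps.

Suppose that $\tau_{k-1}\ge k-1$ on an open neighborhood $\Omega$ of the current system, with $0\notin\Omega$. This holds for $k=1$. Take a smooth $\zeta:\mathbb R^n\to[0,1]$, compactly supported in $\Omega$ and equal to $1$ near the system. For small $r>0$, set
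$$\theta:=\zeta\,(k-\tau_{k-1})_+,\qquad u_k(x):=r\theta(x)\phi_k(x/r),\qquad\tau_k(x):=\tau_{k-1}(x)+\theta(x)\chi_k(x/r).$$
We have $0\le\theta\le1$. Wherever $\theta>0$, we have $k-1\le\tau_{k-1}\le\tau_k\le k$. Therefore
$$\alpha(\tau_k)-\alpha(\tau_{k-1})=\theta\,\chi_k(\cdot/r)\,\xi_k.$$
Almost everywhere, this differs from $\nabla u_k$ by at most $\varepsilon'+r|\phi_k(\cdot/r)||\nabla\theta|$, which is at most $\varepsilon/m$ for small $r$.

Move each vertex of the system to a nearest lattice point of $r\Gamma_k$, and replace each segment by a grid path as above. For small $r$, lengths are multiplied by at most $2c_k$, and $\zeta=\chi_k(\cdot/r)=1$ near the new system. Thus $\tau_k\ge k$ near the new system, which avoids $0$, and the induction continues.

Put $u:=\sum_ku_k$ and $\tilde\tau:=\tau_m$. If each $r$ is small enough, (a), (b) and the bound on $\|\tilde z-z\|$ hold. In the open set $\tilde Z$, each segment can be replaced by a staircase of the same length. Hence (c) holds with $\Lambda:=\prod_k2c_k$. □

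We call a function *$\lambda$-steep on $Z$* if each of its subgradients $\xi$ at points of $Z$ satisfies $\max_i\xi_i\ge\lambda$. The second lemma erects a ridge of prescribed height over a segment, with almost no loss of steepness. This is where $n\ge3$ is needed.

**Lemma 4.3.** *Let $f:\mathbb R^n\to\mathbb R$ be Lipschitz and $\lambda$-steep on an open set $Z$. Let $I\subset Z$ be a compact segment parallel to a coordinate axis, let $h$ be affine, and let $\Theta>0$ and $0<\eta<\lambda$. There are Lipschitz functions $W$ and $\tilde f$ such that*

*(a) $W=h$ on $I$ and, if $y$ is the point of $I$ nearest to $x$, then*
$$W(x+t(y-x))\ge W(x)+t\Theta\|y-x\|\qquad(0\le t\le1);$$

*(b) $0\le\tilde f-\max\{f,W\}\le\eta$;*

*(c) $\tilde f-f$ has $W^{1,n-1}$ norm at most $\eta$, and its support is a compact subset of $Z$ lying within $\eta$ of $I$;*

*(d) $\tilde f$ is $(\lambda-\eta)$-steep on $Z$.*

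**Proof.** Let $I$ be parallel to $e_i$, and let $d(x)$ be the distance from $x$ to $I$. Define
$$\mathcal B:=\{-e_k:1\le k\le n\}\cup\{2e_k-e_l:k\ne l\},$$
$$\rho_b(x):=\langle b,x\rangle-\max_{y\in I}\langle b,y\rangle,\qquad\rho:=\max_{b\in\mathcal B}\rho_b.$$
The function $\rho$ is convex, and for some $c>0$,
$$c\,d\le\rho\le2d.\tag{9}$$
The upper bound is immediate. For the lower bound, write $x-y=te_i+w$, where $y$ is the nearest point of $I$ and $w\perp e_i$. Since $n\ge3$ and $3e_k=2(2e_k-e_l)+(2e_l-e_k)$, the vectors of $\mathcal B\cap e_i^\perp$ positively span $e_i^\perp$. Hence $\rho(x)\ge c'\|w\|$ for some $c'>0$. If $t<0$, the vector $-e_i$ gives $\rho(x)\ge|t|$. If $t>0$, a vector $2e_i-e_l$ gives $\rho(x)\ge2t-\|w\|$. This proves (9).

Let $C$ be a Lipschitz constant for both $f$ and $h$, and put $K:=3C+3\lambda$. Fix $j\ne i$, so that $x_j$ has a constant value $t_0$ on $I$. Take a smooth $\zeta:\mathbb R^n\to[0,1]$, equal to $1$ near $I$, with compact support in $Z$ and within $\eta$ of $I$. Take a smooth $\gamma:\mathbb R\to\mathbb R$ that vanishes near $-\infty$ and satisfies $0\le\gamma'\le K$, with $\gamma'=K$ near $t_0$. Put
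$$g(x):=\zeta(x)\gamma(x_j).$$
If $\gamma'$ is supported in a short enough interval, then $0\le g\le\eta$, all partial derivatives of $g$ are at least $-\eta$, and $g$ has $W^{1,n-1}$ norm at most $\eta/2$. Moreover $\nabla g=Ke_j$ on an open neighborhood $N\subseteq\{\zeta=1\}$ of $I$.

Let $h_0\ge1$ be an upper bound for $h-f$ on $I$. For small $\nu>0$, put $\delta:=\nu e^{-h_0/\nu}$ and
$$\psi(t):=\frac{\Theta+2C}{c}\,t+\nu\log(1+t/\delta),\qquad W:=h-\psi\circ\rho,\qquad\tilde f:=\max\{f,W\}+g.$$
Assertion (b) is clear. Assertion (a) follows from (9) and the inequality $\rho(x+t(y-x))\le(1-t)\rho(x)$.

We have $W-f\le h_0-\nu\log(1+\rho/\delta)$. For small $\nu$, therefore,
$$\{W\ge f\}\subseteq\{\rho\le\nu\}\subseteq N.$$
On $\{\rho\le\nu\}$, the gradient of $(W-f)_+$ is $O(1+\nu/(\delta+\rho))$. By (9), the set $\{\rho\le t\}$ has volume $O(t^{n-1})$ for $t\le1$. Thus the core $\{\rho\le\delta\}$, and each of the $O(1/\nu)$ dyadic shells between $\delta$ and $\nu$, contributes $O(\nu^{n-1})$ to $\int|\nabla(W-f)_+|^{n-1}$. The integral is $O(\nu^{n-2})$. Since also $(W-f)_+\le h_0$, assertion (c) holds for small $\nu$.

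To prove (d), let $x\in Z$ and $\xi\in\partial_P\tilde f(x)$. If $W(x)<f(x)$, then $\xi-\nabla g(x)\in\partial_Pf(x)$, and the conclusion follows.

Otherwise $x\in N$. Choose $b\in\mathcal B$ with $\rho_b(x)=\rho(x)$. Near $x$, the function $W_b:=h-\psi\circ\rho_b$ is smooth and $W_b\ge W$, with equality at $x$. Hence $\xi-Ke_j$ is a subgradient of $\max\{f,W_b\}$ at $x$, and so belongs to $\operatorname{co}(\partial_Cf(x)\cup\{\nabla W_b(x)\})$. We may therefore write
$$\xi=Ke_j+a-tb,\qquad t\ge0,\quad\max_k|a_k|\le C.$$
Some coordinate of $b$ equals $-1$. If $t\ge C+\lambda$, the corresponding coordinate of $\xi$ is at least $\lambda$. If $t<C+\lambda$, then $\xi_j\ge K-C-2(C+\lambda)=\lambda$. □

To control supergradients we use the *rate of ascent*
$$\operatorname{asc}F(x):=\limsup_{y\to x}\frac{F(y)-F(x)}{\|y-x\|}.$$
Every $\xi\in\partial^PF(x)$ satisfies $|\xi|\ge\operatorname{asc}F(x)$. The rate of ascent of a finite maximum is at least that of any function that is *active*, that is, attains the maximum at the point in question. Moreover, for continuous $F$ and $\lambda>0$,
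$$\operatorname{asc}F\ge\lambda\text{ on }\{\|\cdot-z\|<r\}\quad\Longrightarrow\quad\max_{\|y-z\|=r}F(y)\ge F(z)+\lambda r.\tag{10}$$
Indeed, for $0<\lambda'<\lambda$, the maximum of $F-\lambda'\|\cdot-z\|$ over the closed ball cannot be attained in its interior.

**Proof of Proposition 4.1.** We construct two sequences with the same uniform limit. The first, $\{f_j\}$, has the required subgradients. The second, $\{F_j\}$, has no small supergradients.

For $j\ge0$, put $\lambda_j:=1+2^{-j}$, and let $\Lambda_j$ be the constant of Lemma 4.2 for $\alpha$ and the tolerance $2^{-j-2}\varepsilon$. At stage $j$ we shall have Lipschitz functions $g_j,f_j,F_j$ and $\tau_j:\mathbb R^n\to[0,m]$, a cube $Q_j=[-R_j,R_j]^n$, and a number $\delta_j=2^{-j}\delta_0$. Writing $Z_j:=\operatorname{int}\{\tau_j=m\}$, we require:

(I1) $|\nabla g_j-\alpha(\tau_j)|\le(1-2^{-j-1})\varepsilon$ almost everywhere, and $\tau_j(0)=0$.

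(I2) $f_j$ is $\lambda_j$-steep on $Z_j$, and $f_j=g_j$ outside a compact subset of $Z_j$.

(I3) Outside $Q_j$, we have $f_j=g_j=\ell$ and $\tau_j=m$.

(I4) $|F_j-f_j|\le\delta_j$ and $\operatorname{asc}F_j\ge\lambda_j$ everywhere, and $\operatorname{asc}F_j\ge2\Lambda_j$ on an open neighborhood $O_j$ of the compact set $\mathbb R^n\setminus Z_j$.

Since $\alpha\circ\tau_j$ is continuous, (I1) implies
$$\partial_Pg_j(x)\subseteq\alpha(\tau_j(x))+\varepsilon\overline B_n\quad\text{for all }x.\tag{11}$$
In particular, $g_j$ is $3$-steep on $Z_j$.

*Step 1: the initial stage.* Apply Lemma 4.2 to the reversed polygon $t\mapsto\alpha(m-t)$, with tolerance $\varepsilon/2$, with $\tau\equiv0$, and with $X$ a single point. Choose $x_0\in\tilde Z$ such that $\partial_Pu(x_0)\ne\emptyset$, and set
$$f_0(x)=g_0(x):=\ell(x)+u(x+x_0),\qquad\tau_0(x):=m-\tilde\tau(x+x_0).$$
Then (I1)–(I3) hold for a large cube $Q_0$. Also, $f_0$ has a subgradient $q_0$ at $0$ with $|q_0-\alpha(0)|\le\varepsilon$.

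Let $F_0$ be a continuous piecewise affine function of $\langle\mathbf 1,x\rangle$, with slope $2\Lambda_0$ on a sufficiently long bounded interval and slope $4$ elsewhere. Then $F_0-f_0$ is bounded, and (I4) holds for some $\delta_0>0$.

*Step 2: ascending chains.* Suppose that stage $j$ is complete. Let $C\ge1$ be a Lipschitz constant of $f_j$, and put $\Theta:=2\Lambda_{j+1}+C$. Choose $\mu>0$ with $3\Theta\mu\le\delta_{j+1}/2$, and a finite set $Y\subset Q_j$ such that every point of $Q_j$ is within $\mu$ of $Y$. Choose $r>0$ so small that
$$C(\Lambda_j+1)r\le\delta_j\tag{12}$$
and that every closed ball of radius $r$ lies in $Z_j$ or in $O_j$.

Starting from each $z_0\in Y$, use (10) to choose successive points with $\|z_{k+1}-z_k\|=r$ and
$$F_j(z_{k+1})-F_j(z_k)\ge\begin{cases}\lambda_jr&\text{if the closed ball of radius }r\text{ about }z_k\text{ lies in }Z_j,\\ 2\Lambda_jr&\text{otherwise.}\end{cases}\tag{13}$$
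Stop at the first point outside $Q_j$. This takes finitely many steps, because $F_j$ is bounded on $Q_j$. Let $X$ be the finite set of all points of all these chains.

*Step 3: steering.* Apply Lemma 4.2 to $\tau_j$ and $X$, with tolerance $2^{-j-2}\varepsilon$ and with
$$\eta<\min\{\mu,\ r/2,\ 2^{-j-1},\ \delta_{j+1}/(4C)\}.$$
Below we impose finitely many further smallness conditions on $\eta$, which depend only on the data already chosen. Set
$$g_{j+1}:=g_j+u,\qquad\tau_{j+1}:=\tilde\tau,\qquad f^*:=f_j+u.$$
Then (I1) holds at stage $j+1$, and $Z_j\subseteq Z_{j+1}$. We have $f^*=f_j$ on $Z_j$, and $f^*=g_{j+1}$ outside a compact subset of $Z_j$. Hence $f^*$ is $\lambda_j$-steep on $Z_{j+1}$.

*Step 4: paths and heights.* We turn each chain into a staircase in $Z_{j+1}$.

- In the first case of (13), join $\tilde z_k$ to $\tilde z_{k+1}$ by changing one coordinate at a time. This staircase has length at most $r+2\eta$, and lies in $Z_j$ if $\eta$ is small.
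- In the second case, use the staircase of Lemma 4.2(c), whose length is at most $\Lambda_jr$.

Give $\tilde z_k$ the height $F_j(z_k)+2\delta_j$, and interpolate linearly with respect to arc length. By (13), for small $\eta$ the height $h$ increases along the path with slope at least $\lambda_{j+1}$. By (I4) and (12),
$$h\le f_j+4\delta_j\quad\text{along the path}.\tag{14}$$
At the initial point of the path, $h\ge f_j+\delta_j/2$.

For small $\eta$, the last point of the path is outside $Q_j$, so one of its coordinates exceeds $R_j$ in absolute value. Choose a different index $i$, and append a segment of length $2\delta_j$ in the direction $e_i$, along which $h$ increases with slope $2$. This segment stays outside $Q_j$, and $f_j=\ell$ increases along it with slope $4$. Thus (14) persists, and $h\le f_j$ at the terminal point. All the paths lie within $3\delta_j$ of $Q_j$.

*Step 5: the function $f_{j+1}$.* List the segments of all the paths as $I_1,\dots,I_J$, each with its own affine height function. Starting from $f^*$, apply Lemma 4.3 to them one after another, with $Z=Z_{j+1}$ and the constant $\Theta$. Choose tolerances whose sum is less than
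$$\min\{\lambda_j-\lambda_{j+1},\ \delta_{j+1}/4\}.$$
This produces ridges $W_1,\dots,W_J$ and a final function $f_{j+1}$, with
$$0\le f_{j+1}-\max\{f^*,W_1,\dots,W_J\}\le\delta_{j+1}/4.\tag{15}$$
Conditions (I2) and (I3) hold, with $R_{j+1}:=R_j+4\delta_j$.

Since $\Theta\ge C$, Lemma 4.3(a) and (14) give $W_k\le f_j+4\delta_j$ everywhere. Recalling that $0\notin Z_{j+1}$, we obtain
$$|f_{j+1}-f_j|\le5\delta_j,\qquad f_{j+1}(x)\ge f_j(x)-2^{-j-1}|x|^2,\qquad f_{j+1}(0)=f_j(0).\tag{16}$$
Furthermore,
$$(f_{j+1}-g_{j+1})-(f_j-g_j)=f_{j+1}-f^*\quad\text{has }W^{1,n-1}\text{ norm at most }2^{-j}.\tag{17}$$

*Step 6: the function $F_{j+1}$.* Let $d(x)$ be the distance from $x$ to the set $\tilde Y$ of initial points of the paths. Then $d\le2\mu$ on $Q_j$. Define
$$G:=f_j+\Theta(3\mu-d)_+,\qquad F_{j+1}:=\max\{G,W_1,\dots,W_J\}.$$
Since $|G-f^*|\le3\delta_{j+1}/4$, inequality (15) gives $|F_{j+1}-f_{j+1}|\le\delta_{j+1}$.

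Where $0<d<3\mu$, moving toward a nearest point of $\tilde Y$ shows that $\operatorname{asc}G\ge\Theta-C=2\Lambda_{j+1}$. Where $d\ge3\mu$, the function $\ell$ touches $G$ locally from below, so $\operatorname{asc}G\ge4$. Off $I_k$, we have $\operatorname{asc}W_k\ge\Theta$.

Let $O_{j+1}$ be the open set obtained by removing the paths from $\{d<3\mu\}$. It contains $\mathbb R^n\setminus Z_{j+1}$, and the preceding bounds give $\operatorname{asc}F_{j+1}\ge2\Lambda_{j+1}$ on it.

On $I_k$, except at its upper end, we have $\operatorname{asc}W_k\ge\lambda_{j+1}$. To see that $\operatorname{asc}F_{j+1}(x)\ge\lambda_{j+1}$ for every $x$, it remains to consider three cases.

- $G$ is active and $x\in\tilde Y$. The height of a path starting at $x$ is at least $f_j(x)+\delta_j/2\ge G(x)$. The first ridge of that path is therefore active, and $x$ is its lower end.
- $W_k$ is active, $x$ is the upper end of $I_k$, and the path continues. The next ridge has the same value at $x$, and $x$ is its lower end.
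- $W_k$ is active, $x$ is the upper end of $I_k$, and the path terminates. Then $W_k(x)\le f_j(x)\le G(x)$, so $G$ is active. Either the bounds on $\operatorname{asc}G$ or the first case applies.

This proves (I4) and completes the induction.

*Step 7: the limit.* By (16) and (I4), the sequences $\{f_j\}$ and $\{F_j\}$ converge uniformly to the same continuous function $f$. The cubes $Q_j$ are uniformly bounded, so $f=\ell$ outside a compact set. The $g_j$ converge uniformly and have a common Lipschitz constant, so (17) gives $f\in W^{1,n-1}_{\rm loc}$.

By (I2) and (11), every subgradient of every $f_j$ lies in the closed set
$$\big(\alpha([0,m])+\varepsilon\overline B_n\big)\cup\{\xi:|\xi|\ge1\}.$$
Every supergradient of every $F_j$ has norm at least $1$. Both properties pass to uniform limits, which proves (a) and (c).

Finally, (16) gives $f(x)\ge f_0(x)-|x|^2$ and $f(0)=f_0(0)$. Hence $q_0\in\partial_Pf(0)$, which proves (b). □

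**Proof of Theorem 3.1.** We must arrange that $\partial_LV=S$ and $-\partial_L(-V)=T$ on a hyperplane. Put $t(x):=\langle\mathbf 1,x\rangle$ and $\Pi:=\{t=0\}$. Let $\beta$ be the odd continuous function with slope $4k$ on $(2^{-k},2^{1-k})$ for each $k\ge1$, and slope $4$ on $(1,\infty)$.

The function $V_0:=\beta\circ t$ belongs to $W^{1,n-1}_{\rm loc}$. It has neither subgradients nor supergradients on $\Pi$, and those at other points tend to infinity in norm as $\Pi$ is approached. On the slab
$$\Omega_k:=\{-2^{1-k}<t<-2^{-k}\},$$
it equals $k\ell$ up to a constant.

Choose points $a_k\in S$ for even $k$ and $a_k\in T$ for odd $k$, so that every point of $S$ is a cluster point of the even subsequence and every point of $T$ is a cluster point of the odd subsequence. If one of the sets is empty, omit the corresponding indices and leave their slabs unchanged.

Let $k$ be even. The component of $a_k$ in $S$ is unbounded, and the exterior of a ball is connected. Hence $a_k$ and $4k\mathbf 1$ are joined by a polygon in the open set
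$$(S+k^{-1}B_n)\cup\{q:|q|>k+1\}.$$
Divide this polygon by $k$, and apply Proposition 4.1 with $\varepsilon=k^{-2}$. The function $u_k:=k(f-\ell)$ has compact support, and $k\ell+u_k$ has the following properties:

- each subgradient lies within $2/k$ of $S$ or has norm at least $k$;
- some subgradient lies within $1/k$ of $a_k$;
- each supergradient has norm at least $k$.

For odd $k$, do the same with $T$, and then replace $u_k(x)$ by $-u_k(-x)$. The three properties hold with $T$ in place of $S$, and with subgradients and supergradients interchanged.

Choose a finite set $Y_k\subset\Omega_k$ such that every point of $\Pi\cap kB_n$ is within $2^{2-k}$ of $Y_k$. Put
$$V:=V_0+\sum_kw_k,\qquad w_k(x):=\sum_{y\in Y_k}r_k\,u_k\Big(\frac{x-y}{r_k}\Big).\tag{18}$$
Take $r_k$ so small that the summands of $w_k$ have disjoint supports in $\Omega_k$, that $|w_k|\le4^{-k}$, and that $w_k$ has $W^{1,n-1}$ norm at most $2^{-k}$. Then $V$ is continuous and belongs to $W^{1,n-1}_{\rm loc}$.

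Since $|V-V_0|\le t^2$, the functions $V$ and $V_0$ have the same subgradients and supergradients on $\Pi$, namely none. The rescaling in (18) preserves the values of subgradients and supergradients. Consequently, a bounded sequence of subgradients of $V$ at points tending to $\bar x\in\Pi$ eventually comes from even slabs $\Omega_k$ with $k\to\infty$, and its cluster points lie in $S$. Every point of $S$ arises in this way, by the choice of $a_k$ and $Y_k$. Thus $\partial_LV(\bar x)=S$. In the same way, the odd slabs give $-\partial_L(-V)(\bar x)=T$. □

**Proof of Theorem 3.3.** Clearly (b) implies (a), and (a) implies (c) by Theorem 3.2.

Assume (c). If each of $S$, $T$ is empty or unbounded, Theorem 3.1 gives (b). By the reflection in Remark 2.1, we may therefore suppose that $S$ is nonempty and compact. Then $S\subseteq T$, and either $T=S$ or $T$ is unbounded.

Adding a linear function to $V$ translates both sets, and an orthogonal change of variables rotates both. We may thus assume that $0\in S$ and, if $T$ is unbounded, that $\mathbb R_+\mathbf 1\subseteq T$.

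We keep the notation of the preceding proof. If $T=S$, start from the zero function. If $T$ is unbounded, start from $\min\{0,\beta\circ t\}$, and add the perturbations $w_k$ associated with $T$ in the odd slabs $\Omega_k$.

Next choose $b_k\in S$ so that every point of $S$ is a cluster point of $\{b_k\}$. Let $\zeta:\mathbb R^n\to[0,1]$ be smooth, compactly supported and equal to $1$ near $0$. For small $\kappa_k>0$, the smooth function
$$\hat u_k(x):=\kappa_k\,\zeta(x)\arctan\big(\langle b_k,x\rangle/\kappa_k\big)$$
satisfies
$$\nabla\hat u_k(0)=b_k,\qquad\nabla\hat u_k\in[0,b_k]+k^{-1}B_n\subseteq S+k^{-1}B_n.$$
In both cases, add rescaled copies of $\hat u_k$ in the slabs $-\Omega_k$, as in (18) and with the same smallness conditions. The result is a continuous function $V\in W^{1,n-1}_{\rm loc}$.

The half-space $\{t>0\}$ contributes exactly $S$ to each of $E$ and $M$ at the origin. If $T=S$, the set $\{t\le0\}$ contributes only $0\in S$.

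If $T$ is unbounded, the half-space $\{t<0\}$ contributes nothing to $E$ and exactly $T$ to $M$. On $\Pi$, the function $V$ then has no subgradients, and its supergradients form the half-line $\mathbb R_+\mathbf 1\subseteq T$.

In either case $E=S$ and $M=T$. □
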